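# Arbitrarily many subgroups do not change the minimax rate in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subgroup analysis for functional linear regression, each subject has its own coefficient function and supplies one scalar response. The available theory needs large, separated subgroups. We allow the $n$ coefficient functions to be arbitrary points of a Sobolev ball. The error laws are unknown members of a nonparametric class and may differ between subjects. Since one response cannot reveal a membership, the benchmark is an oracle who knows the coefficient function, size and error law of every subgroup. For bounded covariates, we construct a polynomial-time estimator whose mean squared error exceeds the oracle's by at most a constant times the minimax risk of the *homogeneous* model. There is no logarithmic loss, and the rate is optimal. The conditional density of the response is also estimated at the homogeneous rate. We further prove that heterogeneity can cost a power of $n$ if the covariates are Gaussian, or if the error densities have only a fixed number of controlled derivatives.

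**Keywords:** Compound decision, Functional linear regression, Minimax rate, Nuclear norm, Subgroup analysis

## 1. Introduction

The functional linear model (FLM) relates a scalar response to a curve on a compact interval $\mathcal X$ through

$$y_i=\int_{\mathcal X}X_i(t)\beta(t)\,dt+\epsilon_i,\qquad i\in\{1,\ldots,n\}.\tag{1}$$

Its minimax theory is well understood. Suppose that the covariance eigenvalues decay like $j^{-2\alpha}$ and that $\beta$ has Sobolev smoothness $r$, and put $s=\alpha+r$. The optimal squared errors are then of order $n^{-2r/(2s+1)}$ for estimation and $n^{-2s/(2s+1)}$ for prediction [2, 3, 9].

Much less is known when $\beta$ varies between latent subgroups. Yao, Fu and Lee [22] proposed a finite mixture of FLMs. Sun, Liu and Wang [19] gave each subject its own function $\beta_i$ and applied a concave fusion penalty; see [18] for a generalized heterogeneous model. The aims of [19] were to avoid a parametric error density, to leave the number of subgroups unspecified, and to admit small subgroups. Accuracy was measured by the average squared error of the $\beta_i$.

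The theorem of [19] concerns separated subgroups whose sizes grow with $n$. It states that the estimator computed from the true memberships is a local minimizer of the criterion. In general, no procedure can single out that minimizer. Indeed, let fair coins assign subjects to two distinct known functions, with normal errors. The expected posterior variance of $\beta_i$ is then a positive constant, whatever $n$ is. The question behind [19] is therefore how closely one can approach the smallest attainable error when nothing is known about the subgroups.

This is a compound decision problem in the sense of Robbins [15]. For finite-dimensional normal means, the excess risk is parametric up to logarithmic factors [4, 12, 16], and some logarithmic cost of heterogeneity is unavoidable [14]. Regression with random coefficients is studied in [1], and empirical Bayes methods for panels in [17]. The closest work is that of Jiang and Guntuboyina [11], who treat arbitrary mixtures of $d$-dimensional regressions with known normal errors. They propose plug-in posterior means and prove a squared Hellinger bound of order $(\log n)^{d+1}/n$. That bound gives no information once $d\ge\log n/\log\log n$, whereas a functional covariate requires a dimension that is a power of $n$.

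In this article, we show that the minimax excess risk under unrestricted heterogeneity has exactly the order of the minimax risk in (1). The number of subgroups may be anything from $1$ to $n$, with any sizes and any separation. Neither the covariate law nor the error laws are known, and the estimator uses only least squares and convex projections. We also prove that the two main assumptions, bounded covariates and a normal component in the errors, cannot simply be dropped.

Several ingredients come from earlier work. We regress indicators on the covariate, as in distribution regression [6]. The posterior mean is a ratio of derivatives of the conditional distribution function; this identity is due to Hoderlein and Mammen [10] and was used for individual prediction by Gaillac [7]. Polynomial approximation in infinitely many variables follows the approach in [5], and Bernstein-type inequalities are used to bound regret in [4]. Balanced matrix unfoldings of tensors appear in [13]. The new step is to show that nuclear-norm constraints on such unfoldings reduce the complexity of *all* mixtures over a Sobolev ball to that of the ball itself, in a norm strong enough to control gradients.

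Section 2 describes the estimator and states the theorems. Section 3 concludes. Computational details and proofs are in the Appendix.

## 2. Methods

### 2.1. The oracle rule and its gradient representation

Consider the heterogeneous FLM

$$y_i=\langle X_i,\beta_i\rangle+\epsilon_i,\qquad i\in\{1,\ldots,n\}.\tag{2}$$

The $\beta_i$ are non-random and the $X_i$ are independent copies of $X$. The errors are independent of each other and of the covariates. Let $f_i$ be the density of $\epsilon_i$, $F_i$ its distribution function, and $\bar F_i=1-F_i$.

Fix an orthonormal basis $(\varphi_j)_{j\ge1}$ of $L^2(\mathcal X)$ and constants $\alpha>1/2$, $r>0$, $R>0$. Put

$$s=\alpha+r,\qquad \psi_n=n^{-2s/(2s+1)},\qquad \|\beta\|_{(\kappa)}^2=\sum_j j^{2\kappa}\langle\beta,\varphi_j\rangle^2 .$$

Define the scores $x_j=j^\alpha\langle X,\varphi_j\rangle$, and identify $\beta$ with the sequence $\theta_j=j^{-\alpha}\langle\beta,\varphi_j\rangle$. Then $\langle X,\beta\rangle=\langle x,\theta\rangle$ and $\|\beta\|_{(-\alpha)}=|\theta|$, where $|\cdot|$ is the $\ell_2$ norm. The ball $\|\beta\|_{(r)}\le R$ becomes

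$$\Theta=\Big\{\theta:\sum_j j^{2s}\theta_j^2\le R^2\Big\}.$$

An oracle who knows the unordered collection of pairs $(\beta_i,f_i)$ can compute

$$p(y\mid X)=\frac1n\sum_{i}f_i(y-\langle X,\beta_i\rangle),\qquad b(X,y)=\frac{\sum_i\beta_if_i(y-\langle X,\beta_i\rangle)}{\sum_if_i(y-\langle X,\beta_i\rangle)}.\tag{3}$$

These are the conditional density and the posterior mean for a uniformly chosen subject. Hence every fixed rule $b'$ satisfies

$$\frac1n\sum_i\mathrm E\|b'(X_i,y_i)-\beta_i\|_{(\kappa)}^2=\frac1n\sum_i\mathrm E\|b(X_i,y_i)-\beta_i\|_{(\kappa)}^2+\mathrm E\int\|b'-b\|_{(\kappa)}^2\,p\,dy .\tag{4}$$

We call $\hat\beta_i^{\rm or}=b(X_i,y_i)$ the oracle estimator. The regret of estimators $\hat\beta_i$, which may use all the data, is

$$\mathrm{Reg}_\kappa=\frac1n\sum_i\mathrm E\|\hat\beta_i-\beta_i\|_{(\kappa)}^2-\frac1n\sum_i\mathrm E\|\hat\beta_i^{\rm or}-\beta_i\|_{(\kappa)}^2,\qquad-\alpha\le\kappa\le0 .$$

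The choice $\kappa=0$ gives the loss used in [19]. Under Condition (C4) below, the norm with $\kappa=-\alpha$ is equivalent to the prediction norm. If all the $\beta_i$ coincide, the oracle makes no error and the regret is the ordinary risk.

To estimate (3), give each subject an artificial independent variable $x_{i0}$, uniform on $[0,1]$, and write $z=(x_0,x)$. For an integer $m\ge0$, the indicators $Y_i=1\{y_i>m+x_{i0}\}$ have average regression function

$$S_m(z)=\frac1n\sum_i\bar F_i(m+x_0-\langle x,\theta_i\rangle).$$

At $y=m+x_0$, differentiation gives

$$-\partial_0S_m=p,\qquad\nabla_xS_m=p\,b .\tag{5}$$

It therefore suffices to estimate the gradient of $S_m$. We never estimate the error laws or the subgroups separately.

### 2.2. Computing algorithm and implementations

We first describe the fit of $S_m$ to a sample of size $n$, given a scale $\rho\in[\psi_n,1]$. Let $A$ be a large constant, and set

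$$\gamma=\frac{2s-1}6,\qquad\delta=\frac1{6(2s+1)},\qquad k_n=\Big\lceil\frac{\log n}{\sqrt{\log\log n}}\Big\rceil,\qquad N=(n\rho)^{1/(2s+1)}.$$

Divide the coordinates into blocks $D_0=\{0\}$ and $D_l=\{2^{l-1},\ldots,2^l-1\}$ for $l\ge1$. For a tuple $\mathbf l=(l_1,\ldots,l_k)$ of nonnegative integers, write $k(\mathbf l)=k$ and $|\mathbf l|=\sum_jl_j$, and define

$$E_{\mathbf l}=\operatorname{span}\{x_{j_1}\cdots x_{j_k}:j_1\in D_{l_1},\ldots,j_k\in D_{l_k}\}.$$

Thus $\dim E_{\mathbf l}\le2^{|\mathbf l|}$. The empty tuple gives the constants. Let

$$\Lambda=\{\mathbf l:k(\mathbf l)\le k_n,\ 2^{|\mathbf l|}\le N^{1+\gamma}\},\qquad V=\sum_{\mathbf l\in\Lambda}E_{\mathbf l},\qquad V_h=\sum_{\mathbf l\in\Lambda,\ k(\mathbf l)<h}E_{\mathbf l},$$

with $V_0=\{0\}$. Write $\|g\|_n^2=n^{-1}\sum_ig(z_i)^2$, and let $\tilde S$ be the least squares fit of the $Y_i$ in $V$.

Next, sort the entries of $\mathbf l$ in decreasing order. Let $\mathbf l^{\rm o}$ and $\mathbf l^{\rm e}$ consist of the entries in odd and even positions. Define

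$$\hat{\mathcal K}_{\mathbf l}=\operatorname{conv}\{qq':q\in E_{\mathbf l^{\rm o}},\ q'\in E_{\mathbf l^{\rm e}},\ \|q\|_n\le1,\ \|q'\|_n\le1\},$$

$$a_{\mathbf l}=A^{k+1}\prod_{j=1}^k\min(2^{-sl_j},k^{-1/2}),\qquad\|g\|_{*,n}^2=\sum_{h=0}^{k_n}A^{2h}\min_{v\in V_h}\|g-v\|_n^2 .$$

The estimator of $S_m$ is the projection

$$\hat S_m=\arg\min\Big\{\|g-\tilde S\|_{*,n}:\ g\in\sum_{\mathbf l\in\Lambda}\rho\,a_{\mathbf l}\hat{\mathcal K}_{\mathbf l}\Big\}.\tag{6}$$

If $\|\cdot\|_n$ is not a norm on $V$, set $\hat S_m=0$. Following (5), define at $y=m+x_0$

$$\hat p=(-\partial_0\hat S_m)_+,\qquad\hat b=\Pi_\Theta(\nabla_x\hat S_m/\hat p).\tag{7}$$

Here $\Pi_\Theta$ is the $\ell_2$ projection onto $\Theta$, and $\hat b=0$ when $\hat p=0$.

**Algorithm 1.**

1. Split the subjects at random into two halves. Run Steps 2–4 on each half, with $n$ replaced by its size.
2. For $m\ge0$, let $\hat\tau_m$ be the proportion of responses above $m$. If $\hat\tau_m<\psi_n$ or $m>n$, set $\hat S_m=0$. Otherwise round $\hat\tau_m$ up to a power of two, $t_m$, and compute (6) with $\rho=t_m^{1-2\delta}$.
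3. Obtain $(\hat p,\hat b)$ for $y\ge0$ from (7). For $y<0$, repeat the construction with responses $-y_i$, evaluate at $-y$, and reverse the sign of $\hat b$.
4. Rescale $\hat p(\cdot\mid X)$ to integrate to one. If it vanishes, use a fixed density.
5. Return $\hat\beta_i=\hat b(X_i,y_i)$, using the rule fitted to the half that does not contain $i$. Return the density $\hat p$ from the first half.

**Remark 1.** Problem (6) is a convex quadratic problem over a product of nuclear-norm balls, with $o(\sqrt n)$ unknowns. Given the scores, the algorithm runs in polynomial time; see Appendix A.

### 2.3. Statistical properties

For random quantities, let $\|\cdot\|_\lambda$ denote the $L^\lambda$ norm and $\|\cdot\|$ the $L^2$ norm. In particular, $\|\nabla q\|^2=\mathrm E|\nabla q|^2$. Our conditions are as follows.

**(C1)** The law of $\epsilon_i$ is $\mathcal N(0,\sigma^2)*H_i$, for a constant $\sigma>0$ and some probability measure $H_i$. For $t\ge0$, we have $\bar F_i(t)\le Lf_i(t)$ and $F_i(-t)\le Lf_i(-t)$.

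**(C2)** $\|\beta_i\|_{(r)}\le R$ for every $i$.

**(C3)** $\|X\|_{(0)}\le M$ almost surely.

**(C4)** For finitely supported $v$ and $\lambda\ge2$, we have $\|\langle x,v\rangle\|_\lambda\le B\sqrt\lambda\,|v|$. Every polynomial $q$ of degree at most $k$ in finitely many scores satisfies

$$\|q\|_4\le B^k\|q\|,\qquad\|\nabla q\|\le B^k\|q\|.$$

In Condition (C1), $\sigma$ is only a lower bound on the normal component. The condition covers every mixture of normal laws with bounded means and with variances in a compact subset of $(0,\infty)$. It also covers any log-concave law convolved with a normal law. The errors need not be centered, so bounded subject-specific intercepts are allowed. Condition (C3) is the boundedness assumption of [19].

Condition (C4) is a nondegeneracy condition. By Lemma 2, it holds together with (C3) for independent centered scores whose values and densities are uniformly bounded. By the chain rule, both conditions also hold for the correlated scores $\mu+Ux$, where $x$ is as just described, $\mu\in\ell_2$, and $U$ is a banded bounded operator on $\ell_2$ with bounded inverse.

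**Theorem 1.** *Assume (C1)–(C4), and fix $A$ sufficiently large in terms of $\alpha,r,R,\sigma,L,M,B$. There is a constant $C$, depending only on these quantities, such that Algorithm 1 satisfies*

$$\mathrm{Reg}_\kappa\le C\,n^{-2(r-\kappa)/(2s+1)}\qquad\text{for all }\kappa\in[-\alpha,0],$$

*and, with $X$ independent of the data,*

$$\mathrm E\int\Big(\sqrt{\hat p(y\mid X)}-\sqrt{p(y\mid X)}\Big)^2dy\le C\,n^{-2s/(2s+1)} .$$

The constant does not depend on the number of subgroups, their sizes or their distances. The cases $\kappa=0$ and $\kappa=-\alpha$ give the two classical rates for (1).

Theorem 1 also covers mixture models. Let the pairs $(\beta_i,f_i)$ be drawn independently from any distribution $G$ on pairs satisfying (C1) and (C2). By (4), the expected oracle risk is at most the Bayes risk under $G$. Thus Algorithm 1 comes within the stated bound of the best of *all* procedures that know $G$.

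**Theorem 2.** *Let the law of $X$ satisfy (C3) and (C4), and let the errors be $\mathcal N(0,\sigma^2)$. For any estimators, the supremum of $\mathrm{Reg}_\kappa$ over (C2) is at least $c\,n^{-2(r-\kappa)/(2s+1)}$, and the supremum of the Hellinger risk is at least $c\,n^{-2s/(2s+1)}$, where $c>0$.*

Theorem 2 is the classical lower bound for the homogeneous model, included for completeness. It shows that the rates in Theorem 1 are exact. The next result shows that heterogeneity does have a price under slightly different assumptions.

**Theorem 3.** *Let $\eta>0$ and $\kappa\in[-\alpha,0]$. In each setting below, the minimax value of $\mathrm{Reg}_\kappa$ under (C2) is at least $n^{-1/2-\eta}$ for all large $n$.*

*(i) The scores and errors are independent $\mathcal N(0,1)$ variables, and $R$ is sufficiently large in terms of $\eta$ and $s$.*

*(ii) The scores are independent and uniform on $[-1,1]$. The normal component in (C1) is replaced by the requirement $|f_i^{(j)}|\le Lf_i$ for $j\le k_0$. Here $k_0$ is any fixed integer and $L$ is sufficiently large in terms of $k_0$.*

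In setting (i), only (C3) fails. In both settings, the homogeneous model keeps its usual rates, attained by estimating $\theta_j$ with $n^{-1}\sum_iy_ix_{ij}/\mathrm Ex_j^2$ for $j\le n^{1/(2s+1)}$. Since $2s/(2s+1)>1/2$, heterogeneity costs a power of $n$ in the prediction norm. It does so in the $L^2$ norm whenever $r>\alpha+1/2$.

## 3. Conclusion

Under (C1)–(C4), learning the best individual rule for an arbitrarily heterogeneous FLM has the same minimax rate as estimating one common coefficient function. The rate is attained in polynomial time without selecting a number of subgroups. In this sense the three aims of [19] can be met together, although the memberships themselves cannot be recovered.

The algorithm uses the basis and the constants of the model class, and adaptation to them remains open. We have not optimized the constants or studied numerical performance. We also assume that the covariate has the same law in every subgroup. Finally, Theorem 3 gives only lower bounds, and the exact rates in its two settings are not determined here.

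## Appendix

### A. Details of the algorithm

Choose $\|\cdot\|_n$-orthonormal bases $(q_a)$ of $E_{\mathbf l^{\rm o}}$ and $(q'_{a'})$ of $E_{\mathbf l^{\rm e}}$. By the singular value decomposition,

$$\hat{\mathcal K}_{\mathbf l}=\Big\{\sum_{a,a'}U_{aa'}q_aq'_{a'}:\ U\text{ has nuclear norm at most }1\Big\}.$$

By Lemma 3(a), these matrices have at most $N^{1+\gamma+o(1)}$ entries in total, while $\sqrt n\ge N^{1+3\gamma}$. The squared objective in (6) is a convex quadratic in the entries, with coefficients bounded by a power of $n$. Projected gradient descent therefore reaches accuracy $n^{-2}$ in polynomial time. The resulting point is within $n^{-1}$ of $\hat S_m$ in $\|\cdot\|_{*,n}$, which does not affect the bounds below. The projection $\Pi_\Theta$ acts on finitely many coordinates and requires one Lagrange multiplier.

### B. Proofs of Theorems 1, 2 and 3

Constants $C,c>0$ may change from line to line. They and all $o(1)$ terms are uniform over the model class. Since the losses of Algorithm 1 are bounded, we may take $n$ large. By Lemma 2, we may enlarge $B\ge1$ so that (C4) holds for $z=(x_0,x)$. The lemmas follow the proofs of the theorems, and Lemma 5 is the main estimate.

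#### Proof of Theorem 1

*Step 1: a loss for pairs.* For nonnegative $p,p'$ and $\Theta$-valued $b,b'$, put

$$\mathcal D(p',b';p,b)=\mathrm E_X\int\big\{p|b'-b|^2+(\sqrt{p'}-\sqrt p)^2\big\}\,dy .$$

Since $|b|,|b'|\le R$, this is within constant factors of the squared $L^2$ distance between $\sqrt p\,(1,b)$ and $\sqrt{p'}\,(1,b')$. So $\mathcal D$ is symmetric and satisfies the triangle inequality, both up to constants.

Suppose that $b'=\Pi_\Theta(w'/p')$, with $b'=0$ if $p'=0$. Then, pointwise,

$$p|b'-b|^2+(\sqrt{p'}-\sqrt p)^2\le\frac Cp\big\{(p'-p)^2+|w'-pb|^2\big\}.\tag{8}$$

Indeed, if $p'\ge p/2$, then $|b'-b|\le2(|w'-pb|+R|p'-p|)/p$. Otherwise $p|b'-b|\le2Rp\le4R|p'-p|$. Also $(\sqrt{p'}-\sqrt p)^2\le(p'-p)^2/p$.

*Step 2: one sample.* Apply Steps 2–4 of Algorithm 1 to a sample of size $n$ with oracle pair $(p,b)$. We show that

$$\mathrm E\,\mathcal D(\hat p,\hat b;p,b)\le C\psi_n .\tag{9}$$

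After normalization of $\hat p$ the loss is bounded, so events of probability $O(1/n)$ may be discarded. Normalization at most doubles the Hellinger distance. On the remaining event we may therefore use the unnormalized $\hat p$. By symmetry, consider only $y\ge0$.

Let $\tau_m=\mathrm E\hat\tau_m$ and $\bar F=n^{-1}\sum_i\bar F_i$. The average error law also satisfies (C1). Since $|\langle X,\beta_i\rangle|\le MR$,

$$\bar F(m+MR)\le\tau_m\le\bar F(m-MR).\tag{10}$$

Lemma 1 gives $\tau_m\le Ce^{-m/L}$. For $y\in[m,m+1]$ it also gives

$$p(y\mid X)\ge c\,\bar F(m+1+MR)\ge c\,\tau_m^{1/(1-\delta)}\ge c\,\tau_m^{1+2\delta}.\tag{11}$$

Let $m_0\le C\log n$ be the first $m$ with $\tau_m<\psi_n/4$. By Chernoff's inequality, with probability $1-O(n^{-2})$,

$$\tau_m/2\le\hat\tau_m\le2\tau_m\quad(m<m_0),\qquad\hat\tau_{m_0}<\psi_n .$$

On this event, the algorithm fits exactly the intervals $m<\hat m$, for some $\hat m\le m_0$ with $\tau_{\hat m}\le2\psi_n$. The region $y\ge\hat m$ thus contributes at most $C\psi_n$ to $\mathcal D$.

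For a fitted $m$, the number $t_m$ lies in $[\tau_m/2,4\tau_m]$, so it takes one of at most four non-random values. Apply Lemma 5 to each value and add the bounds. The exceptional events, over all $m<m_0$, have total probability $O(n^{-2}\log n)$. By (5), (8) and (11), the expected contribution of $[m,m+1)$ is at most

$$C\tau_m^{-1-2\delta}\rho^2(n\rho)^{-2s/(2s+1)}=C\psi_n\,\tau_m^{-1-2\delta}\rho^{1+6\delta}\le C\psi_n\tau_m^{\delta}.$$

Here we used $\rho\le4\tau_m^{1-2\delta}$ and $2\delta-12\delta^2\ge\delta$. Summing over $m$ proves (9).

*Step 3: the two halves.* For $h\in\{1,2\}$, let $(p^{(h)},b^{(h)})$ be the oracle pair of half $h$. The vector $p^{(h)}(1,b^{(h)})$ is the mean of a sample drawn without replacement from the vectors $f_i(y-\langle X,\beta_i\rangle)(1,\theta_i)$. Since $f_i\le1/\sigma$, its mean squared distance from $p(1,b)$ is at most $Cp/n$. Use (8) for $|y|\le C\log n$, and the exponential tail bound elsewhere. This gives

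$$\mathrm E\,\mathcal D(p^{(h)},b^{(h)};p,b)\le Cn^{-1}\log n\le C\psi_n .$$

Combine this with (9), applied conditionally on the split. We obtain the Hellinger bound of the theorem, and also

$$\mathrm E\int|\hat b^{(1)}-b^{(2)}|^2p^{(2)}\,dy\le C\psi_n .\tag{12}$$

Condition on the split and on the first half, and apply (4) to the second half. On that half, $b^{(2)}$ has no larger risk than $b$. Its average excess risk over $\hat\beta_i^{\rm or}$ is therefore at most

$$\mathrm E\int\|\hat b^{(1)}-b^{(2)}\|_{(\kappa)}^2\,p^{(2)}\,dy .$$

Both rules take values in $\Theta$, and Hölder's inequality gives

$$\|\beta\|_{(\kappa)}^2\le\|\beta\|_{(-\alpha)}^{2(r-\kappa)/s}\|\beta\|_{(r)}^{2(\alpha+\kappa)/s}.$$

By Jensen's inequality and (12), the excess risk is at most $C\psi_n^{(r-\kappa)/s}$. Exchanging the halves completes the proof. ∎

#### Proof of Theorem 2

Take all $\beta_i$ equal, so that the oracle risk is zero. Replacing the $\hat\beta_i$ by their average does not increase the risk.

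Let $J=\lceil n^{1/(2s+1)}\rceil$. Take $\theta_j=\pm cn^{-1/2}$ for $J<j\le2J$, and $\theta_j=0$ otherwise. For small $c$, this hypercube lies in $\Theta$, and (C4) bounds the Kullback–Leibler divergence between neighboring vertices by one. Assouad's lemma [20] gives a risk of at least

$$c\,J^{1+2(\alpha+\kappa)}/n\ge c\,n^{-2(r-\kappa)/(2s+1)}.$$

By (C3), the squared Hellinger distance between two vertices is comparable to $\mathrm E\langle x,\theta-\theta'\rangle^2$. By (C4), this is comparable to $|\theta-\theta'|^2$. Replacing a density estimator by the nearest vertex reduces the second claim to the case $\kappa=-\alpha$. ∎

#### Proof of Theorem 3

Draw the pairs $(\beta_i,f_i)$ independently from a distribution $G$. Define $p_G$ and $b_G$ by (3), with $G$ in place of the empirical distribution. The expected oracle risk is at most the risk of $b_G$, and $b_G(X_i,y_i)$ is the posterior mean of $\theta_i$ given all the data. The worst-case regret of any estimator is thus at least

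$$\frac1n\sum_i\mathrm E_G|\hat\theta_i-b_G(X_i,y_i)|^2.\tag{13}$$

We may average (13) over $G$.

*(i)* Use only the first two coordinates. Fix $T$ with $T^{-2}<\eta$, and let $R^2\ge T^2+4^s$. Let $\mu$ be uniform on $\{-T,T\}\times[0,1]$. For $j\in\{0,1\}$, let $\mu_j$ be uniform on $[-T,T]\times\{j\}$, and put

$$G_j=(1-n^{-1/2})\mu+n^{-1/2}\mu_j .$$

Let $\phi$ be the standard normal density. We have $\partial_v\phi(y-tx_1-vx_2)=(x_2/x_1)\,\partial_t\phi(y-tx_1-vx_2)$. Integrating over the rectangle gives

$$p_{\mu_1}-p_{\mu_0}=\frac{x_2}{2Tx_1}\int_0^1\{\phi(y-vx_2-Tx_1)-\phi(y-vx_2+Tx_1)\}\,dv .$$

Now $\phi(w-u)-\phi(w+u)=\tanh(uw)\{\phi(w-u)+\phi(w+u)\}$, so

$$|p_{\mu_1}-p_{\mu_0}|\le|x_2|(|y|+|x_2|)\,p_\mu .$$

The $\chi^2$ divergence between single observations under $G_1$ and $G_0$ is therefore $O(1/n)$. The two laws of the $n-1$ observations other than $i$ consequently have total variation distance at most $1-c$.

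Put $h=\sqrt{2\log n}$, and consider the region

$$|y|\le1,\qquad|x_2|\le1,\qquad h+2\le Tx_1\le h+3 .$$

There, $p_\mu\le1/n$ and $p_{\mu_j}\ge c/h$. For large $n$, the second coordinate of $b_{G_j}$ is hence within $1/4$ of $j$ on this region. The average of (13) over $G_0$ and $G_1$ is at least a constant times the mass of $\min(p_{G_0},p_{G_1})$ on the region. That mass is at least

$$c\,n^{-1/2}h^{-1}\exp\{-(h+3)^2/(2T^2)\}=n^{-1/2-T^{-2}-o(1)} .$$

*(ii)* Fix an integer $d>k_0/\eta$, and choose $\omega\in(0,1]$ with $[0,\omega]^d\times\{0\}\subset\Theta$. Let $J$ be the smallest even integer above $n^{1/(2d)}$. Put $K=J^d$ and $T=J/\omega$. For $v\in\{1,\ldots,J\}^d$, define

$$\theta_v=v/T,\qquad f_v(t)=f_0(t)\{1+w_vT^{-k_0}\sin(Tt)\},\qquad|w_v|\le1/2,$$

where $f_0$ is the standard logistic density. Since $f_0$ is even and $|f_0^{(j)}|\le C_jf_0$, each $f_v$ is a density in the stated class. Let $G_w$ be uniform on these $K$ pairs, and write $t_v=y-\langle x,\theta_v\rangle$. Then $p_{G_w}$ is comparable to $f_0(y)$.

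The Fisher information $I(w)$ of one observation satisfies

$$u^\top I(w)u\le\frac C{K^2}\int\frac1{f_0(y)}\,\mathrm E_X\Big|\sum_vu_vf_0(t_v)e^{-\mathrm i\langle x,v\rangle}\Big|^2dy\le\frac{C|u|^2}{K^2}.$$

For the last step, majorize the density of $(x_1,\ldots,x_d)$ by a smooth compactly supported function and expand the square. Integration by parts bounds the coefficient of $u_vu_{v'}$ by $Cf_0(y)^2(1+|v-v'|)^{-d-1}$, which is summable over $v'$. Since $K^2\ge n$, the matrix $nI(w)$ has bounded operator norm.

Give the $w_v$ independent priors with density $2\cos^2(\pi w)$, whose Fisher information is $4\pi^2$. Fix $(x,y)$, and let $\Psi(w)$ be the first coordinate of $b_{G_w}(x,y)$. For any estimator based on $n-1$ observations and any $u\ne0$, the van Trees inequality [8] states that

$$\mathrm E(\hat\Psi-\Psi)^2\ge\frac{(u^\top\mathrm E\nabla\Psi)^2}{(n-1)\,u^\top\mathrm EI(w)\,u+4\pi^2|u|^2}.$$

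It follows that $\mathrm E(\hat\Psi-\Psi)^2\ge c|\mathrm E\nabla\Psi|^2$. Direct differentiation gives

$$\mathrm E\,\partial_v\Psi=K^{-1}T^{-k_0}f_0(t_v)\sin(Tt_v)\,\mathrm E(1/p_{G_w})\,(\theta_{v1}-\bar\Psi),$$

where $\bar\Psi=\mathrm E(\Psi/p_{G_w})/\mathrm E(1/p_{G_w})$ does not depend on $v$.

Pair each $v$ having $v_1\le J/2$ with $v'=v+(J/2,0,\ldots,0)$. In each pair, one of $\theta_{v1},\theta_{v'1}$ is at least $\omega/4$ from $\bar\Psi$. For large $T$,

$$\int_0^1\min\{\sin^2(Tt_v),\sin^2(Tt_{v'})\}\,dy\ge c,$$

because each squared sine is below $1/100$ on a set of measure at most $1/4$. Since $p_{G_w}\ge c$ for $y\in[0,1]$, the prior average of (13) is at least

$$c\,T^{-2k_0}/K\ge c\,n^{-1/2-k_0/d}.\qquad∎$$

#### Auxiliary lemmas

**Lemma 1.** *Let an error law satisfy (C1), and fix $T>0$. For $t\in\mathbb R$, $|h|\le T$ and $k\ge0$,*

$$\bar F(t+h)\le C\bar F(t)^{1-\delta},\qquad|\bar F^{(k)}(t)|\le C^k\sqrt{k!}\,\bar F(t)^{1-\delta}.$$

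*Moreover, $\bar F(t)\le Cf(t)$ for $t\ge-T$, and $\bar F(t)\le e^{-t/L}$ for $t\ge0$.*

*Proof.* We use the Hölder argument behind the Harnack inequality of [21]. Write $\bar F(t)=\mathrm E\,g(t+\sigma Z)$, with $Z$ standard normal and $0\le g\le1$. For any random variable $W$,

$$|\mathrm E\,g(t+\sigma Z)W|\le\bar F(t)^{1-\delta}\|W\|_{1/\delta}.$$

Taking $W=\exp\{hZ/\sigma-h^2/(2\sigma^2)\}$ gives the first bound. For the second, take $W=\sigma^{-k}\mathrm{He}_k(Z)$. The Hermite polynomials satisfy $\|\mathrm{He}_k(Z)\|_\lambda\le(\lambda-1)^{k/2}\sqrt{k!}$ for $\lambda\ge2$, by Gaussian hypercontractivity.

Condition (C1) gives $f(0)\ge1/(2L)$. For $|t|\le T$, the $\mathcal N(0,\sigma^2)$ density satisfies $\phi_\sigma(t-v)\ge c\,\phi_\sigma(v)^2$. Jensen's inequality yields $f(t)\ge cf(0)^2$, which extends the hazard bound to $t\ge-T$. Integrating $f/\bar F\ge1/L$ gives the last claim. ∎

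**Lemma 2.** *Independent centered scores with uniformly bounded values and densities satisfy (C3) and (C4). Also, (C4) is preserved, with a larger $B$, when the variable $x_0$ is appended.*

*Proof.* Let $\zeta$ take values in a bounded interval $I$ and have a bounded density. Let $P_h$ be its orthonormal polynomials. By Chebyshev's inequality, $|P_h|\le2$ on a subset of $I$ of Lebesgue measure at least $c$. The Remez inequality then gives $|P_h|\le2(4|I|/c)^h$ on $I$. Together with Markov's inequality for derivatives, this shows that $|P_h|,|P_h'|\le C^h$ on $I$ for $h\ge1$.

Suppose that $\zeta$ is independent of the other variables, and write $q=\sum_{h\le k}P_h(\zeta)q_h$. Then $\|q\|^2=\sum_h\|q_h\|^2$, and

$$\|\partial_\zeta q\|^2\le C^k\sum_{h\ge1}\|q_h\|^2,\qquad\|q\|_4^2\le\sum_{h\ge0}C^h\|q_h\|_4^2.\tag{14}$$

The first bound is Cauchy–Schwarz. For the second, expanding the fourth power shows that $\|U+W\|_4^2\le\|U\|_4^2+4\|W\|_4^2$ whenever $\mathrm EU^3W=0$. Apply this with $U=q_0$ and $W=q-q_0$, and then use Cauchy–Schwarz with weights $2^{-h}$.

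Taking $\zeta=x_0$ in (14), and noting that $\|\nabla_xq\|^2=\sum_h\|\nabla q_h\|^2$, proves the second assertion.

For independent scores, expand $q$ in the product orthonormal basis. Iterating the second bound in (14) gives $\|q\|_4^2\le C^k\|q\|^2$. Each basis element involves at most $k$ variables, so summing the first bound over the variables gives $\|\nabla q\|^2\le kC^k\|q\|^2$. Hoeffding's inequality handles linear forms. Condition (C3) follows from $\sum_jj^{-2\alpha}<\infty$. ∎

For the remaining lemmas, fix $m\ge0$ and a non-random $\rho\in[\psi_n,1]$ with $\tau_m^{1-2\delta}\le2\rho$. Write $S=S_m$. We have

$$n^{1/(2s+1)^2}\le N\le n,\qquad\rho/n=\rho^2N^{-2s-1},\qquad C^{k_n}=N^{o(1)}\ \text{ for every fixed }C.$$

Put $|\mathbf l|_-=|\mathbf l|-\max_jl_j$, with value zero for the empty tuple, and let $\eta_0=1/(32s)$. Given a constant $A_1$, call $\mathbf l$ *low* if

$$2^{|\mathbf l|+\eta_0|\mathbf l|_-}\le NA_1^{-k(\mathbf l)},$$

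and *high* otherwise. The empty tuple is low.

**Lemma 3.** *One can choose $A_1$ so that, for every fixed $C_0\ge1$ and all $h\ge0$:*

*(a)* $\displaystyle\sum_{\mathbf l\in\Lambda}2^{|\mathbf l|}\le N^{1+\gamma+o(1)}$;

*(b)* $\displaystyle\sum_{\mathbf l\notin\Lambda}C_0^{k(\mathbf l)}a_{\mathbf l}\le N^{-s(1+\gamma)+o(1)}$;

*(c)* $\displaystyle\sum_{\mathbf l\text{ low},\ k(\mathbf l)\ge h}2^{|\mathbf l|}\le CN(2A)^{-2h}$;

*(d)* $\displaystyle\sum_{\mathbf l\text{ high}}C_0^{k(\mathbf l)}a_{\mathbf l}\,2^{|\mathbf l|/2-|\mathbf l|_-/8}\le CN^{1/2-s}$.

*Proof.* For $0<\eta<1/2$ and $\lambda>0$,

$$\min(2^{-sl},k^{-1/2})\le2^{-s(1-\eta)l}k^{-\eta/2},\qquad\sum_{k(\mathbf l)=k}2^{-\lambda|\mathbf l|}=(1-2^{-\lambda})^{-k}.\tag{15}$$

(a) On $\Lambda$ we have $2^{|\mathbf l|}\le N^{(1+\gamma)(1+\eta)}2^{-\eta|\mathbf l|}$. Sum using (15) and $k\le k_n$. Since $\eta$ is arbitrary, the claim follows.

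(b) By (15), the summand is at most $C^{k+1}k^{-\eta k/2}2^{-s(1-\eta)|\mathbf l|}$. Tuples with $2^{|\mathbf l|}>N^{1+\gamma}$ therefore contribute at most $C_\eta N^{-s(1+\gamma)(1-2\eta)}$. Tuples with $k>k_n$ contribute at most $\sum_{k>k_n}C_\eta^kk^{-\eta k/2}$. This is smaller than every negative power of $n$, since $k_n\log k_n/\log n\to\infty$. Again $\eta$ is arbitrary.

(c) Fix $k\ge1$, the position of a largest entry, and the other $k-1$ entries. This fixes $|\mathbf l|_-$. The sum over the largest entry is geometric and is at most $2NA_1^{-k}2^{-\eta_0|\mathbf l|_-}$. Thus the low tuples of length $k$ contribute at most $2kC^kNA_1^{-k}$. For large $A_1$, this is at most $N(2A)^{-2k}$. The empty tuple contributes $1\le N$.

(d) Apply (15) with $\eta=\eta_0$ to every entry except a largest one. This gives

$$a_{\mathbf l}\le A^{k+1}k^{-\eta_0(k-1)/2}\,2^{-s|\mathbf l|+s\eta_0|\mathbf l|_-}.$$

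Fix the same quantities as in (c). Since $s>1/2$, the sum of $2^{-(s-1/2)|\mathbf l|}$ over the values of the largest entry that make $\mathbf l$ high is at most

$$CN^{1/2-s}A_1^{sk}\,2^{s\eta_0|\mathbf l|_-}.$$

The remaining dependence on the other entries is $2^{(2s\eta_0-1/8)|\mathbf l|_-}=2^{-|\mathbf l|_-/16}$, whose sum is at most $C^k$. The total is at most

$$N^{1/2-s}\sum_{k\ge1}kC^kk^{-\eta_0(k-1)/2}\le CN^{1/2-s}.\qquad∎$$

Equip $V$ with the population $L^2$ inner product. It is nondegenerate, because (C4) forces all derivatives of a polynomial of norm zero to vanish. Define $\mathcal K_{\mathbf l}$ and $\|\cdot\|_*$ like $\hat{\mathcal K}_{\mathbf l}$ and $\|\cdot\|_{*,n}$, with $\|\cdot\|$ in place of $\|\cdot\|_n$.

Let $e_i=Y_i-S(z_i)$, and define $\xi\in V$ by

$$\langle\xi,v\rangle=\frac1n\sum_ie_iv(z_i),\qquad v\in V.$$

The individual $e_i$ need not be centered. However, the $z_i$ have a common law and $S$ is the average regression function, so $\mathrm E\xi=0$. Also $|e_i|\le1$, and (10) and Lemma 1 give

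$$\frac1n\sum_i\mathrm E(e_i^2\mid z_i=z)=S(z)-S(z)^2\le C\tau_m^{1-\delta}\le C\rho .\tag{16}$$

By independence,

$$\mathrm E\langle\xi,v\rangle^2\le C(\rho/n)\|v\|^2,\qquad v\in V.\tag{17}$$

**Lemma 4.** *Let $Q$ be a non-random linear contraction of $V$, and let $\mathbf l\in\Lambda$ have length $k$. Then*

$$\mathrm E\sup_{g\in\mathcal K_{\mathbf l}}\langle\xi,Qg\rangle\le C^{k+1}\sqrt{\rho/n}\;2^{|\mathbf l|/2-|\mathbf l|_-/8}.$$

*Proof.* Take orthonormal bases $(q_a)$ and $(q'_{a'})$ of the two factor spaces. The supremum is the operator norm of the matrix $W_{aa'}=\langle\xi,Q(q_aq'_{a'})\rangle$. Its dimensions are at most $d_1=2^{|\mathbf l^{\rm o}|}$ and $d_2=2^{|\mathbf l^{\rm e}|}$. The alternating split ensures that

$$d_1d_2=2^{|\mathbf l|},\qquad d_1\ge d_2\ge2^{|\mathbf l|_-/2}.$$

Write $W=\sum_iW_i$, after centering each subject's contribution. The quartic form $\Phi(W)=\operatorname{tr}\{(WW^\top)^2\}$ dominates $\|W\|_{\rm op}^4$. For independent centered summands, $\mathrm E\Phi(W)-\sum_i\mathrm E\Phi(W_i)$ depends only on their covariances. Comparing with Gaussian summands gives

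$$\mathrm E\Phi(W)\le\mathrm E\Phi(W^G)+\sum_i\mathrm E\|W_i\|_F^4,$$

where $W^G$ is centered Gaussian with the covariance of $W$.

For factors $q,q'$ of norm one, (C4) gives $\|qq'\|\le B^k$. By (17), $u^\top W^Gu'$ has variance at most $CB^{2k}\rho/n$ for all unit vectors $u,u'$. A union bound over $1/4$-nets of the two spheres, with at most $9^{d_1+d_2}$ pairs, yields

$$\mathrm E\Phi(W^G)\le d_2\,\mathrm E\|W^G\|_{\rm op}^4\le C^{k+1}(\rho/n)^2d_1^2d_2 .$$

Next, (C4) gives $\|Q(q_aq'_{a'})\|_4\le B^{2k_n}=N^{o(1)}$. Using $e_i^4\le e_i^2$ and (16),

$$\sum_i\mathrm E\|W_i\|_F^4\le N^{o(1)}\rho\,n^{-3}(d_1d_2)^2=(\rho/n)^2d_1^2d_2\cdot\frac{N^{o(1)}d_2}{n\rho}.$$

The last fraction is bounded, because $d_2\le N^{(1+\gamma)/2}$ and $n\rho=N^{2+6\gamma}$. Finally $d_1^2d_2\le2^{2|\mathbf l|-|\mathbf l|_-/2}$. Taking fourth roots proves the lemma. ∎

**Lemma 5.** *Let $\hat S$ be the estimator (6) computed with the fixed $\rho$. There is an event $\Omega$ with $\Pr(\Omega^c)\le n^{-2}$ such that*

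$$\mathrm E\big\{\|\nabla(\hat S-S)\|^2\,1_\Omega\big\}\le C\rho^2N^{-2s}.$$

*Proof.* *Step 1: expansion of $S$.* Write $x_0-\langle x,\theta_i\rangle=\sum_lu_{il}$, where $u_{il}$ involves only the block $D_l$. Conditions (C2)–(C4) give

$$|u_{il}|\le C2^{-rl},\qquad|\nabla u_{il}|\le C2^{-sl},\qquad\|u_{il}\|_{2k}\le C\sqrt k\,\min(2^{-sl},k^{-1/2}).$$

Put $c_{ik}=\bar F_i^{(k)}(m)/k!$. By Lemma 1, Jensen's inequality and (10),

$$\frac1n\sum_i|c_{ik}|\le\frac{C^k\bar F(m)^{1-\delta}}{\sqrt{k!}}\le\frac{C^{k+1}\tau_m^{(1-\delta)^2}}{\sqrt{k!}}\le\frac{C^{k+1}\rho}{\sqrt{k!}}.$$

Taylor expansion at $m$ therefore gives

$$S=\sum_{\mathbf l}S_{\mathbf l},\qquad S_{\mathbf l}=\frac1n\sum_ic_{ik}\,u_{il_1}\cdots u_{il_k}\in E_{\mathbf l}.$$

The series and its termwise gradient converge absolutely and uniformly.

Split each product according to $\mathbf l^{\rm o}$ and $\mathbf l^{\rm e}$. By Hölder's inequality, the product of the $L^2$ norms of the two parts is at most $\prod_j\|u_{il_j}\|_{2k}$. The constants so far do not depend on $A$, and $k^k\le e^kk!$. For $A$ large enough, we conclude that

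$$S_{\mathbf l}\in\tfrac12\rho\,a_{\mathbf l}\mathcal K_{\mathbf l}.\tag{18}$$

Let $S^\Lambda=\sum_{\mathbf l\in\Lambda}S_{\mathbf l}$. By (18), (C4) and Lemma 3(b),

$$\|S-S^\Lambda\|+\|\nabla(S-S^\Lambda)\|\le\rho N^{-s(1+\gamma)+o(1)}.\tag{19}$$

*Step 2: comparison of norms.* Let $\hat\Sigma$ be the empirical Gram matrix of an orthonormal basis of $V$. Applying (C4) to $q,q^2,q^4,\ldots$ shows that $\|q\|_\lambda\le N^{o(1)}\|q\|$ on $V$, for every fixed $\lambda\ge2$. The Marcinkiewicz–Zygmund inequality then bounds the $L^\lambda$ norm of each entry of $\hat\Sigma-I$ by $N^{o(1)}n^{-1/2}$. By Lemma 3(a) and $\sqrt n\ge N^{1+3\gamma}$, the $L^\lambda$ norm of $\|\hat\Sigma-I\|_F$ is at most $N^{-2\gamma+o(1)}$. Taking $\lambda$ large, the event

$$\Omega=\{\|\hat\Sigma-I\|_{\rm op}\le N^{-\gamma}\}$$

has probability at least $1-n^{-2}$.

On $\Omega$, the squared empirical and population norms on $V$ agree within factors $1\pm N^{-\gamma}$. So do the squared distances to each $V_h$. Therefore, for $\mathbf l\in\Lambda$ and $g,g'\in V$,

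$$\tfrac12\mathcal K_{\mathbf l}\subset\hat{\mathcal K}_{\mathbf l}\subset2\mathcal K_{\mathbf l},\qquad|\langle g,g'\rangle_{*,n}-\langle g,g'\rangle_*|\le N^{-\gamma}\|g\|_*\|g'\|_*.\tag{20}$$

Let $T_h$ be the orthogonal projection onto $V\ominus V_h$, so that $\|g\|_*^2=\sum_hA^{2h}\|T_hg\|^2$. The polynomials $(T_h-T_{h+1})g$ sum to $g$. The $h$th one has degree at most $h$ and norm at most $A^{-h}\|g\|_*$. For $A\ge2B$, Condition (C4) thus gives

$$\|\nabla g\|\le2\|g\|_*\le N^{o(1)}\|g\|,\qquad g\in V.\tag{21}$$

*Step 3: the projection inequality.* Work on $\Omega$, and put $g=\hat S-S^\Lambda$. By (18) and (20), $S^\Lambda$ is feasible in (6), and

$$g=\sum_{\mathbf l\in\Lambda}g_{\mathbf l},\qquad g_{\mathbf l}\in3\rho\,a_{\mathbf l}\mathcal K_{\mathbf l}.$$

Since the constraint set is convex,

$$\|g\|_{*,n}^2\le\langle\tilde S-S^\Lambda,g\rangle_{*,n}.$$

The normal equations give $\tilde S-S^\Lambda=\hat\Sigma^{-1}\xi+w$. Here $w$ is the empirical projection of $S-S^\Lambda$ onto $V$, so $\|w\|_n\le\|S-S^\Lambda\|_n$. By (20) and (21),

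$$\tfrac12\|g\|_*^2\le\langle\xi,g\rangle_*+\Delta_0\|g\|_*,\qquad\Delta_0=N^{o(1)}\big(N^{-\gamma}\|\xi\|+\|S-S^\Lambda\|_n\big).\tag{22}$$

Equations (17) and (19), with Lemma 3(a), give

$$\mathrm E\Delta_0^2\le\rho^2N^{-2s+o(1)}(N^{-\gamma}+N^{-2s\gamma})\le C\rho^2N^{-2s}.$$

*Step 4: the stochastic term.* Let $Q_h$ be the orthogonal projection onto the sum of the spaces $T_hE_{\mathbf l}$, over low $\mathbf l\in\Lambda$ with $k(\mathbf l)\ge h$. It is non-random. The contraction $(I-Q_h)T_h$ annihilates $g_{\mathbf l}$ unless $\mathbf l$ is high and $k(\mathbf l)\ge h$. Hence

$$\langle\xi,g\rangle_*=\sum_hA^{2h}\big\{\langle Q_h\xi,T_hg\rangle+\langle\xi,(I-Q_h)T_hg\rangle\big\}\le\Delta_1\|g\|_*+\Delta_2,$$

where

$$\Delta_1^2=\sum_hA^{2h}\|Q_h\xi\|^2,\qquad\Delta_2=\sum_{\mathbf l\in\Lambda\text{ high}}3\rho\,a_{\mathbf l}\sum_{h\le k(\mathbf l)}A^{2h}\sup_{v\in\mathcal K_{\mathbf l}}\langle\xi,(I-Q_h)T_hv\rangle .$$

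By (17) and Lemma 3(c),

$$\mathrm E\Delta_1^2\le C\rho N/n=C\rho^2N^{-2s}.$$

By Lemma 4 and Lemma 3(d),

$$\mathrm E\Delta_2\le C\rho\sqrt{\rho/n}\,N^{1/2-s}=C\rho^2N^{-2s}.$$

Inequality (22) now gives $\|g\|_*^2\le C(\Delta_0^2+\Delta_1^2+\Delta_2)$ on $\Omega$. Taking expectations and applying (21) and (19) proves the lemma. ∎
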